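# Resilient Consensus under Adversarial SIR Spreading on Networks: A Sharp Worst-Case Threshold $R_0=16$ for the Dynamic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ishii, Bonnet and Défago protect consensus against a susceptible-infected-recovered (SIR) epidemic of malicious agents by a dynamic policy: at infection ratio $I$, agents keep a fraction $1-2I$ of their contacts. On noncomplete graphs, their guarantee needs a reproduction number $R_0<2$ and degrees above $n/2$. We determine how far this policy can go when the infection travels along the links, each agent is told the ratio in its own neighborhood, and the adversary may slow down transmissions. Our results hold for a small initial infection and a small sampling period, with probability tending to one as $n\to\infty$.

If $R_0<16$, resilient consensus is reached on every directed graph with a spanning tree and minimum degree at least $(1+\eta)C(R_0)\ln n$, for any fixed $\eta>0$. The constant $C(R_0)$ is explicit, and it is optimal for $8<R_0<16$. If $R_0>16$, safety can be broken on all graphs with growing degrees and vanishing neighborhood overlap. It can also be broken on Erdős–Rényi graphs of superlogarithmic degree and limiting density below $1/8$. Even without slowed transmissions, an explicit network with a localized initial infection fails for $R_0\ge18$. A capped version of the policy works for every $R_0$ at logarithmic degree.

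## 1 Introduction

When faults are contagious, a multi-agent system must both slow their spread and filter the values that faulty agents send. Wang, Ishii, Bonnet and Défago [1] handle the two tasks with one parameter. A policy maker announces the fraction $b$ of contacts to be kept. This multiplies the transmission rate by $b$, and it also sets the pruning number of a mean subsequence reduced (MSR) algorithm. Filtering an infection ratio $I$ requires $b\le1-2I$, which leads to the dynamic policy $b=1-2I$.

In a well-mixed population, this feedback keeps $I$ below $1/2$ however large $R_0$ is [1, Lemma 4.2]. For noncomplete graphs, [1, Theorem 5.2] requires $R_0<2$, degrees above $n/2$, and an assumed bound on the gap between local and global infection ratios. The authors suggest that the true limit on $R_0$ may be much higher, and they leave epidemics with network structure for future work.

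In this paper, the infection moves along the links, so the local ratios are produced by the process itself. We show that the worst-case limit is then $R_0=16$. To see where this number comes from, normalize the recovery rate to one. An agent with local ratio $y$ is infected at rate at most $R_0y(1-2y)\le R_0/8$. A population exposed to the constant rate $2$ peaks with exactly half of its members infectious. We must show that no network or adaptive adversary can do more than this, and that an adversary can sustain the extremal exposure on ordinary graphs.

*Related works:* MSR algorithms with a fixed set of malicious agents were characterized through graph robustness in [3]. For a constant number of faults per neighborhood, logarithmic degrees suffice in Erdős–Rényi graphs [4]. Mobile faults are treated in [2], [5]. In these works, the bound on the number of faulty neighbors is a hypothesis. Here it is the quantity to be determined.

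Feedback from prevalence to transmission goes back to [6], and peak control in a well-mixed population is studied in [7]. The closest networked feedback model we know is [8], which treats stability and, for rank-one interactions, unimodality of an aggregate infection curve. Mean-field approximations on finite horizons are given in [9]–[11]. Our attack borrows the coupling with independent agents used in [10]. Our safety proof combines two standard tools, dynamic programming and the Chernoff method. We know of no earlier sharp condition under which every neighborhood keeps a regular majority against adaptive spreading.

*Contributions:* First, we prove resilient consensus for $R_0<16$ on all graphs with a spanning tree and sufficiently large logarithmic degree, assuming no homogeneity beyond a locally small initial infection. Second, we construct an attack for every $R_0>16$ on graphs of growing degree and small neighborhood overlap. The same attack shows that our degree constant is optimal for $8<R_0<16$. Third, we give a capped policy that works for every $R_0$ and is essentially the least restrictive one at ratios up to $1/3$.

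Our setting differs from that of [1] in two ways. The epidemic there is a deterministic well-mixed process, so our attack limits extensions of those theorems without contradicting them. Also, we prove safety at all times, but convergence only after the epidemic ends, as the definition in [1] permits.

*Outline:* Sections 2 and 3 describe the model and the algorithm. Section 4 proves the guarantee, and Section 5 proves the matching lower bounds. Section 6 gives examples, and Section 7 concludes.

## 2 Problem Formulation

### 2.1 Preliminaries on Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes. The set $\mathcal N_i$ consists of node $i$ and its in-neighbors. Write $d_i=|\mathcal N_i|$ and $d_{\min}=\min_i d_i$.

Asymptotic statements concern sequences of graphs with $n\to\infty$ and all other parameters fixed. The abbreviation w.h.p. means with probability tending to one. A sequence of graphs has *overlap* $\theta$ if
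$$\max_{i\ne j}\left|\frac{|\mathcal N_i\cap\mathcal N_j|}{d_i}-\theta\right|\to0 .$$

### 2.2 Local Policies

Let $\mathcal I(t)$ be the set of infectious agents at time $t\ge0$. The local infection ratio of agent $i$ is
$$I_i(t)=|\mathcal N_i\cap\mathcal I(t)|/d_i .$$
Each agent has its own policy maker, who announces $b_i(t)=\varphi(I_i(t))$. This is the case in which the local homogeneity assumption of [1] holds automatically.

A *policy* is a nonincreasing function $\varphi$ on $[0,1]$ with $0\le\varphi(y)\le(1-2y)_+$. The *dynamic policy* is $\varphi(y)=(1-2y)_+$.

### 2.3 The Networked SIR Spreading Process

Time is measured in mean infectious periods. Each infectious agent recovers independently at rate one and is then immune. A susceptible agent $i$ is infected at a rate $\lambda_i(t)$ satisfying
$$0\le\lambda_i(t)\le R_0\,\varphi\big(I_i(t-)\big)\,I_i(t-). \tag{1}$$
The *adversary* chooses these rates using the entire past and its own randomness, but it cannot see the future. No two transitions occur simultaneously.

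The spreading is *plain* if every rate equals its upper bound. On the complete graph, plain spreading is the stochastic version of the equation $\dot I=bR_0SI-I$ of [1]. The inequality in (1) lets malicious agents hold back their transmissions.

Fix $\varepsilon>0$. Under *random seeding*, each agent is initially infectious with probability $\varepsilon$, independently. Under *sparse seeding*, $\mathcal I(0)$ is any set with $I_i(0)\le\varepsilon$ for all $i$. In both cases, the other agents are initially susceptible.

## 3 Resilient Consensus in the Agent Layer

Round $k$ takes place at time $k\Delta T$. An agent is *regular* in that round if it is not infectious. Every agent broadcasts a value $x_i(k)$, and the adversary chooses the values of the infectious agents.

**Definition 3.1.** *Safety* holds if all values of regular agents remain in the convex hull of the initial regular values. *Resilient consensus* holds if, in addition, the largest difference between regular values tends to zero.

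We use the algorithm of [1] with equal weights.

**Algorithm 3.1.** An agent $i$ that is regular in round $k+1$ sorts the values $x_j(k)$, $j\in\mathcal N_i$. It deletes the $F_i(k)$ largest and the $F_i(k)$ smallest, where
$$F_i(k)=\min\big\{\lceil(1-b_i(k\Delta T))d_i/2\rceil,\ \lceil d_i/2\rceil-1\big\}.$$
It sets $x_i(k+1)$ to the average of the remaining values.

A newly recovered agent thus rebuilds its value from the latest messages, as in the model of [5] used in [2].

**Lemma 3.1.**

(i) If $I_i(t)<1/2$ for all $i$ and $t$, then safety holds. If also $\varphi(0)=1$ and $\mathcal G$ has a spanning tree, then resilient consensus holds almost surely.

(ii) If $I_v(k\Delta T)>1/2$ and $v$ is regular in round $k+1$, then the adversary can violate safety for every choice of $F_v(k)<d_v/2$.

*Proof:* (i) Both terms in the definition of $F_i(k)$ are at least $d_iI_i(k\Delta T)$. Every retained value therefore lies between two regular values of round $k$, and safety follows by induction.

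The epidemic lasts no longer than the sum of the infectious periods. If $\varphi(0)=1$, all pruning numbers are zero afterwards. The update is then a fixed stochastic matrix with a positive diagonal and a spanning tree, so it reaches consensus.

(ii) Let all infectious agents send a large value $M$. At least one copy survives the pruning at $v$, so $x_v(k+1)\to\infty$ as $M\to\infty$. ∎

## 4 Resiliency Results for General Graphs

For $\rho>0$, define
$$\tau(\rho)=\frac{\ln\rho}{\rho-1},\qquad p(\rho)=e^{-\tau(\rho)},$$
with $\tau(1)=1$. By concavity of the logarithm, $\tau$ is decreasing. Hence $p$ is increasing, and $p(2)=1/2$.

A susceptible agent exposed to the constant rate $\rho$ is infectious after time $h$ with probability
$$g(h)=\int_0^h\rho e^{-\rho u}e^{-(h-u)}\,du .$$
Direct calculation shows that $g'=\rho(e^{-h}-g)$, that $g'>0$ on $[0,\tau)$, and that $g(\tau)=p(\rho)$.

For $\rho<2$, write $p=p(\rho)$ and put
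$$D=D(\rho)=-\tfrac12\ln\big(4p(1-p)\big)>0,\qquad z=\frac{1-p}{p}>1 .$$

### 4.1 Infection Peak in One Neighborhood

In this subsection, all infection rates are at most some $\rho\in(0,2)$. Fix a set $\mathcal W$ of $d$ agents, and let $X(t)=|\mathcal W\cap\mathcal I(t)|$. Denote the history of the process by $\mathcal F_t$.

**Lemma 4.1.** For every stopping time $\sigma$ and every $H\ge0$, on the event $\{\sigma<\infty\}$,
$$\mathbb P\big(X(\sigma+H)\ge d/2\mid\mathcal F_\sigma\big)\le z^{X(\sigma)}e^{-Dd}.$$

*Proof:* The function $V(h)=g(\min\{h,\tau\})$ satisfies
$$V(0)=0,\qquad V\le p,\qquad V'(h)=\rho\big(e^{-h}-V(h)\big)_+ .$$
For $u\in[0,H]$, put $h=H-u$. Let $\pi_j(u)$ equal $V(h)$, $e^{-h}$ or $0$ according as agent $j$ is susceptible, infectious or recovered at time $\sigma+u$.

While $j$ is susceptible, the drift of $\pi_j$ is
$$-V'(h)+\lambda_j\big(e^{-h}-V(h)\big)\le0 .$$
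While $j$ is infectious, the drift is $e^{-h}-e^{-h}=0$. Now consider
$$M(u)=\prod_{j\in\mathcal W}\big(1+(z-1)\pi_j(u)\big).$$
Its factors are positive and never jump together. The drift of $M$ is therefore a nonnegative combination of the drifts of the $\pi_j$, and $M$ is a bounded supermartingale. Moreover,
$$M(H)=z^{X(\sigma+H)},\qquad M(0)\le z^{X(\sigma)}\big(2(1-p)\big)^d .$$
Since $2(1-p)z^{-1/2}=e^{-D}$, Markov's inequality gives the claim. ∎

The adversary may wait a long time before attacking $\mathcal W$. The next lemma shows that its choice of timing gains only a polynomial factor in $d$.

**Lemma 4.2.** There is a constant $c=c(\rho)$ such that, under either seeding,
$$\mathbb P\big(X(t)\ge d/2\text{ for some }t\ge0\big)\le c\,d^3e^{-(D-\varepsilon z)d}.$$

*Proof:* Let $\sigma_0=0$. Let $\sigma_1,\sigma_2,\dots$ be the times at which $X$ jumps from $0$ to $1$, with $\sigma_l=\infty$ if there is no $l$-th such time. By immunity, at most $d$ of these jumps occur.

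Under either seeding, $\mathbb Ez^{X(0)}\le e^{\varepsilon zd}$. Hence Lemma 4.1 gives, for all $l$ and $h$,
$$\mathbb P\big(\sigma_l<\infty,\ X(\sigma_l+h)\ge d/2\big)\le Q:=ze^{-(D-\varepsilon z)d}.$$

Let $Y=\int_0^\infty X(t)\,dt$. This is at most a sum of $d$ independent unit exponential variables, so $\mathbb P(Y\ge h)\le2^de^{-h/2}$. Every time $t$ with $X(t)\ge1$ has the form $\sigma_l+h$ with $0\le h\le Y$.

Let $Z$ be the total time during which $X\ge d/2$. Splitting the integral below at $h_0=2d(D+\ln2)$, we obtain
$$\mathbb EZ\le(d+1)\int_0^\infty\min\{Q,2^de^{-h/2}\}\,dh\le(d+1)(h_0+2)Q .$$

Once $X\ge d/2$, this inequality persists until the next recovery in $\mathcal W$. The total recovery rate in $\mathcal W$ is at most $d$, so the expected wait is at least $1/d$. The probability in the lemma is thus at most $d\,\mathbb EZ$. ∎

### 4.2 Protocols for the Dynamic and Capped Policies

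**Theorem 4.1.** Suppose that $R_0y\varphi(y)\le\rho$ for all $y$, where $0<\rho<2$. For every $\eta>0$, there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and
$$d_{\min}\ge(1+\eta)\frac{\ln n}{D(\rho)} . \tag{2}$$
Then, under either seeding and against every adversary, Algorithm 3.1 is safe with probability $1-O(n^{-\eta/2}\ln^3n)$. If $\varphi(0)=1$ and $\mathcal G$ has a spanning tree, it reaches resilient consensus with this probability.

*Proof:* By (1), all infection rates are at most $\rho$. Take
$$\varepsilon_0=\frac{D\eta}{2z(1+\eta)} .$$
When $d$ equals the right side of (2), we have $(D-\varepsilon_0z)d=(1+\eta/2)\ln n$. For large $n$, the function $d^3e^{-(D-\varepsilon_0z)d}$ decreases beyond this value.

Apply Lemma 4.2 to each $\mathcal N_i$ and sum over $i$. Some $I_i(t)$ reaches $1/2$ with probability $O(n^{-\eta/2}\ln^3n)$. Lemma 3.1(i) completes the proof. ∎

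For the dynamic policy, we may take $\rho=R_0/8$. The theorem therefore applies whenever $R_0<16$, with the degree constant $C(R_0)=1/D(R_0/8)$.

For arbitrary $R_0$ and any $\rho\in(0,2)$, it applies to the *capped policy*
$$\varphi(y)=\min\Big\{(1-2y)_+,\ \frac{\rho}{R_0y}\Big\},\qquad\varphi(0)=1 . \tag{3}$$

## 5 Impossibility Results for Noncomplete Graphs

This section uses random seeding. The attack has two phases. The adversary first spares a target neighborhood and raises the infection elsewhere to a level $a$. It then infects the target quickly, while holding the ratio seen by the target's members at $a$. For the dynamic policy, $a$ will be just below $1/4$.

### 5.1 A Reference Epidemic

Let $a>0$, $\rho>2a$ and $\theta\ge0$ satisfy
$$\theta\rho\le a,\qquad\theta+\frac{a}{1-2a/\rho}\le\frac12,\qquad a\Big(\tau(\rho)+\frac1\rho\Big)\le\frac12 . \tag{4}$$
Substitution shows that these conditions hold in each of the following cases:

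- (A) $a\le1/4$, $\rho\ge2$ and $\theta\le a/\rho$;
- (B) $a\le1/3$, $\rho\ge2$ and $\theta=0$;
- (C) $a\le1/4$, $\rho\ge1$ and $\theta=0$.

Consider a target class $T$ and a background class $B$. For $*\in\{T,B\}$, a deterministic rate $\lambda_*(t)$ determines the probabilities $s_*$ and $q_*$ of being susceptible and infectious:
$$\dot s_*=-\lambda_*s_*,\qquad\dot q_*=\lambda_*s_*-q_*,\qquad s_*(0)=1-\varepsilon,\quad q_*(0)=\varepsilon .$$
Put $y=\theta q_T+(1-\theta)q_B$ and $\kappa=\rho/a>2$.

**Lemma 5.1.** Assume (4) and $0<\varepsilon<a$. There are a finite time $t_2$ and piecewise continuous rates on $[0,t_2]$ such that
$$\varepsilon\le y\le a,\qquad0\le\lambda_T,\lambda_B\le\kappa y,\qquad q_T(t_2)\ge(1-\varepsilon)p(\rho).$$

*Proof:* Write $s=(1-\theta)s_B$. In the first phase, take $\lambda_T=0$ and $\lambda_B=\kappa y$. Then
$$\dot s=-\kappa sy,\qquad\dot y=(\kappa s-1)y .$$
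We have $s(0)+y(0)\ge1-\theta$, and so $s(0)>1-\theta-a>1/2$.

As long as $s\ge1/2$ and $y\le a$, we have $\dot y\ge(\kappa/2-1)y$. This gives $\int_0^ty<a/(\kappa/2-1)$, and hence
$$s(t)\ge1-\theta-y(t)-\int_0^ty>1-\theta-\frac{a}{1-2a/\rho}\ge\frac12 .$$
Thus $s$ stays above $1/2$ until $y$ reaches $a$, which happens at a finite time $t_1$.

The second phase ends at $t_2=t_1+\tau(\rho)$. Take
$$\lambda_T=\rho,\qquad\lambda_B=\frac{a-\theta\rho s_T}{s}.$$
The numerator lies in $[0,a]$, so $\dot s\ge-a$. Therefore $s>1/2-a\tau(\rho)\ge a/\rho$, and $0\le\lambda_B\le\rho$.

In this phase $\dot y=a-y$, so $y\equiv a$ and $\kappa y=\rho$. Finally, $s_T(t_1)=1-\varepsilon$ gives $q_T(t_2)\ge(1-\varepsilon)g(\tau)=(1-\varepsilon)p(\rho)$. ∎

Let $t^*$ be the last sampling time not exceeding $t_2$. Since $\dot q_T\le\rho$,
$$q_T(t^*)\ge q^*:=(1-\varepsilon)p(\rho)-\rho\,\Delta T . \tag{5}$$

### 5.2 Realization on the Network

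A *$\theta$-target* is a pair of node sets $\mathcal U\subset\mathcal T$ such that, for some $\delta=o(1)$:

- $\mathcal N_v\subset\mathcal T$ for all $v\in\mathcal U$;
- $|\mathcal N_i\cap\mathcal U|\le\delta d_i$ for all $i$;
- $\big||\mathcal N_i\cap\mathcal T|/d_i-\theta\big|\le\delta$ for all $i\notin\mathcal U$.

The agents in $\mathcal U$ are the intended victims.

Suppose that there is $y_0>a$ with $\kappa':=R_0\varphi(y_0)>\kappa$. Set
$$\nu=\min\{y_0-a,\ \varepsilon(1-\kappa/\kappa')\}>0 .$$
If $|w-y(t)|\le\nu$, then $\kappa y(t)/\kappa'\le w\le y_0$. As $\varphi$ is nonincreasing, this implies
$$R_0\varphi(w)w\ge\kappa'w\ge\kappa y(t)\ge\max\{\lambda_T(t),\lambda_B(t)\}. \tag{6}$$

Define a *reference process* on $[0,t_2]$ with the same seeds and infectious periods as the real one. Its agents evolve independently, with infection rate $\lambda_T$ in $\mathcal T$ and $\lambda_B$ elsewhere.

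When the reference copy of $j$ is infected at a time $t>0$, the real agent is infected too, provided that
$$j\notin\mathcal U\quad\text{and}\quad|I_j(t-)-y(t)|\le\nu . \tag{7}$$
Otherwise, $j$ is declared *lost* and is never infected. No infections occur after $t_2$. An agent that is not lost has the same status in both processes.

The adversary can implement this strategy. For a susceptible agent that is not yet lost, it uses the reference rate while (7) holds, which (6) permits. While (7) fails, it uses rate zero and privately declares the agent lost at the reference rate.

**Lemma 5.2.** Consider this attack on a $\theta$-target.

(i) If $d_{\min}/\ln n\to\infty$, then w.h.p. no agent outside $\mathcal U$ is lost.

(ii) Suppose that $\theta=0$ and $d_{\min}\to\infty$. Conditionally on the reference trajectories of $\mathcal T$, each $j\in\mathcal T\setminus\mathcal U$ is lost with probability $o(1)$, uniformly in $j$ and in those trajectories.

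*Proof:* (i) Let $\hat I_j$ be the local ratio in the reference process. For $j\notin\mathcal U$, we have $|\mathbb E\hat I_j-y|\le\delta$. Before the first loss outside $\mathcal U$, we also have $|I_j-\hat I_j|\le\delta$.

That first loss therefore requires a reference infection of some $j$ while $|\hat I_j-\mathbb E\hat I_j|>\nu-2\delta$. The reference rates are at most $\rho$. By Hoeffding's inequality, for large $n$ the expected number of such infections is at most
$$2n\rho t_2\exp\big(-2(\nu-2\delta)^2d_{\min}\big)\to0 .$$

(ii) All probabilities in this part are conditional on the reference trajectories of $\mathcal T$. The other reference trajectories keep their independent laws, and each is infectious at time $t$ with probability $q_B(t)=y(t)$.

Let $m(t)$ be the maximum over $j\notin\mathcal T$ of the probability that $j$ is lost by time $t$. Put $\delta'=\delta+d_{\min}^{-1/2}$. For every $j\notin\mathcal U$,
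$$\mathbb E|I_j(t-)-y(t)|\le m(t)+\delta' . \tag{8}$$
Indeed, the neighbors in $\mathcal T$ contribute at most $\delta$. Among the other neighbors, the reference fluctuations contribute at most $d_j^{-1/2}$ and the losses at most $m(t)$.

By (8) and Markov's inequality,
$$m(t)\le\frac\rho\nu\int_0^t\big(m(u)+\delta'\big)\,du .$$
Gronwall's inequality yields $m(t)+\delta'\le\delta'e^{\rho t_2/\nu}$.

For $j\in\mathcal T\setminus\mathcal U$, the reference infection time, if there is one, is fixed by the conditioning. Applying (8) at that time bounds the loss probability by $\delta'e^{\rho t_2/\nu}/\nu=o(1)$. ∎

### 5.3 Limit on the Reproduction Number

**Theorem 5.1.** Let $\varphi$ be a policy with $R_0y_0\varphi(y_0)>2$ for some $y_0$. Suppose that the graphs have overlap $\theta$ and that one of the following holds:

(a) $y_0\le1/4$, $\theta<y_0/2$ and $d_{\min}/\ln n\to\infty$;

(b) $y_0\le1/3$, $\theta=0$ and $d_{\min}\to\infty$.

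Then, for all sufficiently small fixed $\varepsilon,\Delta T>0$, some adversary makes Algorithm 3.1 violate safety w.h.p. This remains true for any other pruning numbers below $d_i/2$.

For the dynamic policy, the choice $y_0=1/4$ covers every $R_0>16$, and case (a) allows any overlap $\theta<1/8$.

*Proof:* Choose $\rho>2$ close to $2$ and $a<y_0$ close to $y_0$, so that $R_0a\varphi(y_0)>\rho$ and $\theta\rho\le a$. Then $\kappa'>\kappa$, and (A) or (B) applies. Since $p(\rho)>1/2$, small $\varepsilon$ and $\Delta T$ give $q^*>1/2$.

For each node $v$, the pair $\mathcal U=\{v\}$, $\mathcal T=\mathcal N_v$ is a $\theta$-target. By (5), the law of large numbers and Lemma 5.2, the attack on this target gives $I_v(t^*)>1/2$ with probability $1-o(1)$, uniformly in $v$.

Let the adversary attack the initially susceptible node $v$ of smallest index. This node remains regular forever. For every fixed $\ell$, the probability that $v$ does not exist or that $I_v(t^*)\le1/2$ is at most $\varepsilon^\ell+\ell\cdot o(1)$. This probability therefore tends to zero, and Lemma 3.1(ii) applies. ∎

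Changing the update rule does not remove the obstruction. Consider any rule in which regular agents broadcast only their values. Since the memory of a newly recovered agent is corrupted, let its new value depend only on the latest messages and their senders, its local ratio, the graph, the round, and private randomness.

**Proposition 5.1.** Under the hypotheses of Theorem 5.1, suppose also that $d_{\min}/\ln n\to\infty$. Then no such rule is safe w.h.p. for all initial values and adversaries.

*Proof:* Attack a fixed node $v$ as above. Let $\mathcal J$ be the set of agents in $\mathcal N_v\setminus\{v\}$ whose reference copies are not infectious at $t^*$. Let $E$ be the event that $v$ is a seed, that it recovers in $(t^*,t^*+\Delta T]$, and that $|\mathcal J|<(d_v-1)/2$. Then
$$\mathbb P(E)\to\varepsilon e^{-t^*}(1-e^{-\Delta T})>0 .$$

For $c\in\{0,1\}$, consider the execution in which all initial values equal $c$. Safety forces every regular value to equal $c$. By Lemma 5.2(i), we may identify the real and reference statuses outside $v$ at a cost of $o(1)$ in probability.

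At time $t^*$, whenever possible, the adversary picks a uniformly random set $\mathcal J'$ of $|\mathcal J|$ infectious agents in $\mathcal N_v\setminus\{v\}$. These send $1-c$, and all other infectious agents send $2$. Unless safety has already failed, the agents in $\mathcal J$ send $c$.

The reference statuses in $\mathcal N_v\setminus\{v\}$ are independent and identically distributed. Given $E$, the pairs $(\mathcal J,\mathcal J')$ and $(\mathcal J',\mathcal J)$ thus have the same law. The messages just described, together with $I_v(t^*)$, have the same law for both values of $c$. For one of these values, the rule returns $c$ with conditional probability at most $1/2$. In that execution, safety fails with probability at least $\mathbb P(E)/2-o(1)$. ∎

### 5.4 Limit on the Degree

**Theorem 5.2.** Consider the dynamic policy with $8<R_0<16$, and let $\eta\in(0,1)$. Suppose that the graphs are undirected, have overlap $0$, and have $d_i\equiv d\to\infty$ with
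$$d\le(1-\eta)\frac{\ln n}{D(R_0/8)} .$$
Then, for all sufficiently small fixed $\varepsilon,\Delta T>0$, some adversary makes Algorithm 3.1 violate safety w.h.p.

*Proof:* Let $\mathcal U$ be a maximal set of nodes at pairwise distance at least five, so that $|\mathcal U|\ge n/d^4$. Put $\mathcal T=\bigcup_{v\in\mathcal U}\mathcal N_v$. Each neighborhood meets at most one of the sets in this union. Hence $(\mathcal U,\mathcal T)$ is a $0$-target.

Take $y_0=1/4$, $\rho\in(1,R_0/8)$, and $a<1/4$ with $R_0a/2>\rho$. Then $\kappa'>\kappa$, and (C) applies. Write
$$K(u,q)=u\ln\frac uq+(1-u)\ln\frac{1-u}{1-q},$$
so that $K(1/2,p(\rho))=D(\rho)$. By continuity, we can choose $\rho$ close to $R_0/8$ and $\zeta>0$ small so that, for all small $\varepsilon$ and $\Delta T$,
$$K(1/2+\zeta,q^*)\le(1+\eta/2)\,D(R_0/8).$$

For $v\in\mathcal U$, let $E_v$ be the event that $v$ is not a seed and that at least $(1/2+\zeta)d$ other agents of $\mathcal N_v$ have infectious reference copies at $t^*$. By (5) and Stirling's formula, for large $n$,
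$$\mathbb P(E_v)\ge\exp\big(-d\,[K(1/2+\zeta,q^*)+o(1)]\big)\ge n^{-1+\eta^2}.$$
These events are independent, and $|\mathcal U|\,n^{-1+\eta^2}\to\infty$. Thus one of them occurs w.h.p.

The first such $v$ is determined by the reference trajectories of $\mathcal T$. By Lemma 5.2(ii) and Markov's inequality, w.h.p. fewer than $\zeta d$ of its neighbors are lost. Then $I_v(t^*)>1/2$ while $v$ remains susceptible, and Lemma 3.1(ii) applies. ∎

Regular graphs without four-cycles have overlap $0$ when $d\to\infty$, so the theorem is not vacuous. It shows that the constant in (2) is optimal for $8<R_0<16$.

### 5.5 Discussion of the Policies

The policy in [1] also contains a heterogeneity margin $\bar w<1/2$, which gives $\varphi(y)=(1-2y-2\bar w)_+$. The maximum of $y\varphi(y)$ is then $(1-2\bar w)^2/8$, attained at $y_0=(1-2\bar w)/4$. By Theorems 4.1 and 5.1, the worst-case threshold for safety is
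$$R_0=\frac{16}{(1-2\bar w)^2}.$$
Thus no fixed margin below $1/2$ works for every $R_0$.

Next, suppose that a policy is safe w.h.p. on all graphs with $d_{\min}/\ln n\to\infty$, for all small $\varepsilon$ and $\Delta T$. Theorem 5.1(b) forces
$$\varphi(y)\le\min\Big\{1-2y,\ \frac{2}{R_0y}\Big\}\qquad\text{for }0<y\le\tfrac13 .$$
The capped policy (3) approaches this bound as $\rho\uparrow2$. We do not claim that it is optimal for $y>1/3$.

## 6 Examples

### 6.1 Random and Dense Graphs

Consider the Erdős–Rényi graph with edge probability $\theta_n$, where $n\theta_n/\ln n\to\infty$ and $\theta_n\to\theta<1/8$. It is connected w.h.p. By Chernoff bounds, w.h.p. all its degrees are $(1+o(1))n\theta_n$ and all neighborhood intersections have size $(\theta+o(1))n\theta_n$. Theorems 4.1 and 5.1 show that the threshold of the dynamic policy on this graph is exactly $16$.

The obstruction also occurs at degrees above $n/2$. Fix $0<\theta<1/8$. Take a set $\mathcal T$ of size $m=\lceil n/(2-\theta)\rceil$ and a subset $\mathcal U$ of size $\lfloor\sqrt n\rfloor$. Give each $v\in\mathcal U$ the neighborhood $\mathcal T$. Every other agent listens to all of $\mathcal V\setminus\mathcal T$ and to $\lceil\theta m\rceil$ nodes of $\mathcal T\setminus\mathcal U$, including itself if it lies there.

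This graph has a spanning tree, all its degrees are $m+O(1)$, and $(\mathcal U,\mathcal T)$ is a $\theta$-target. Some agent in $\mathcal U$ is not a seed w.h.p., so the attack of Theorem 5.1 succeeds for $R_0>16$. Requiring $d_{\min}\ge cn$ for any fixed $c<8/15$ therefore leaves the worst-case threshold at $16$.

The following rounded values show how the degree constant grows. It diverges as $R_0\uparrow16$, so the guarantee near the threshold concerns very large networks.

| $R_0$ | 2 | 4 | 8 | 12 |
|---|---|---|---|---|
| $p(R_0/8)$ | 0.157 | 0.250 | 0.368 | 0.444 |
| $C(R_0)$ | 3.16 | 6.95 | 27.6 | 161 |

### 6.2 A Gathered Infection with Plain Spreading

We finally show that the worst-case threshold changes little when the adversary cannot time the infections.

**Proposition 6.1.** Let $R_0\ge18$, $\varepsilon\in(0,1)$ and $\Delta T\le10^{-3}$. There are connected undirected graphs with $d_{\min}\ge n^{1/3}$ and sparse seedings with the following property. Under plain spreading and the dynamic policy, the infectious agents can make Algorithm 3.1 violate safety w.h.p.

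*Proof:* Let $m=\lfloor n^{1/3}\rfloor$. Take a clique $\mathcal C$ of size $m$, and a set $\mathcal U$ of $\lfloor\sqrt m\rfloor$ nodes, each adjacent exactly to $\mathcal C$. The remaining nodes form a clique $\mathcal P$. Join all of $\mathcal C$ to a subset $\mathcal P'\subset\mathcal P$ of size $m$. Initially infect $\lfloor\varepsilon m\rfloor$ agents of $\mathcal C$.

Let $\alpha(t)$ be the maximum over $j\in\mathcal P$ of the probability that $j$ has been infected by time $t$. For large $n$,
$$\alpha(t)\le R_0\int_0^t\big(\alpha(u)+2m/n\big)\,du .$$
Hence $\alpha=O(m/n)$ on any fixed time interval. Since $m^2/n\to0$, w.h.p. no agent of $\mathcal P'$ is infected on that interval.

Let $S,I,R$ be the susceptible, infectious and recovered fractions of $\mathcal C$. While $\mathcal P'$ is uninfected, each agent of $\mathcal C$ has local ratio $I/2+o(1)$. The martingale parts of $S$ and $I$ have variance $O(1/m)$. As in [9], Doob's and Gronwall's inequalities give convergence in probability, uniformly on fixed intervals, to the solution of
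$$\dot S=-\mu SI(1-I),\qquad\dot R=I,\qquad S+I+R=1 .$$
Here $\mu=R_0/2\ge9$, $S(0)=1-\varepsilon$ and $R(0)=0$.

Regard $u=1/S$ as a function of $R$. Since $1-I=S+R$,
$$\frac{du}{dR}=\mu(1+Ru),\qquad u(0)\ge1 .$$
The solution is a power series with positive coefficients. Its first terms give
$$u(R)\ge1+9R+\tfrac92R^2+27R^3+\tfrac{81}8R^4+\tfrac{243}5R^5 .$$
In particular, $I=1-R-1/u$ is positive for $0\le R\le1/4$. So $R$ reaches $1/4$ at a finite time $t_3$. There $u>4.04$, and hence $I(t_3)>0.502$.

Since $\dot I\ge-1$, we have $I>0.501$ at the first sampling time after $t_3$. At that time, w.h.p. every agent of $\mathcal U$ has local ratio above $1/2$. Infection rates are at most $R_0/8$ and $|\mathcal U|\to\infty$, so w.h.p. one of these agents is still susceptible in the next round. Lemma 3.1(ii) applies. ∎

Together with Theorem 4.1, this places the threshold for plain spreading between $16$ and $18$, in the worst case over graphs of superlogarithmic degree and sparse seedings.

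## 7 Conclusion

When an adversarial SIR infection spreads along the network, the dynamic policy of [1] has worst-case critical reproduction number $16$. Below this value, an explicit logarithmic degree gives safety w.h.p. on every graph from a small initial infection. Above it, safety can be broken even on random graphs, while the capped policy remains safe. The case $R_0=16$, the optimal degree constant for $R_0\le8$, and the exact threshold for plain spreading remain open.
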